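\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\rowspan}{rowspan}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\bm{A}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\xS}{\bm{x}^\star}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
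\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Robustness to Randomly Located Adversarial Corruption in
Arbitrary Linear Measurements:\\ Beyond Worst-Case Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halder, Reiffers-Masson, A\"issa-El-Bey and Thoppe determined what
$\by=\bA\xS+\be$ reveals about $\xS$ for an arbitrary matrix $\bA$ and every
$q$-sparse $\be$: it is the information that survives every deletion of $2q$
rows. This answer can be dictated by a tiny fraction of the supports of $\be$.

We extend their characterization to decoders that may fail on a fraction
$\delta$ of the supports, with the signal and the corrupted values still
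adversarial. Let $\nu$ be the expected rank lost when each row is deleted with
probability $\eps$. If the corrupted fraction is below an explicit constant
depending only on $\eps$, we prove that for every $\bA$ the number $2q$ can be
replaced by $O(\nu+\log(1/\delta))$. This order is optimal. Hence every real
matrix that tolerates a constant fraction of random deletions tolerates a
constant fraction $p$ of randomly located adversarial errors. The best
universal $p$ is $\Theta(\eps^2)$ as $\eps\to0$ and
$\frac12-\Theta(\sqrt{1-\eps})$ as $\eps\to1$, and we determine both constants
within a factor of $3$. For worst-case supports, we show that $2q$ can be
replaced by $q$ at the price of a list of size $\ee^{O(\nu+q)}$. The main tool
is a sharp inequality counting the supports of vectors in the range of $\bA$.
\end{abstract}

\section{Introduction}

Gross errors in a few measurements are a standard model for faulty or hijacked
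sensors. One observes
\begin{equation}\label{eq:model}
  \by=\bA\xS+\be ,
\end{equation}
where $\bA\in\R^{m\times n}$ is given and $\be$ vanishes outside an unknown set
$Q\subseteq[m]$ of size $q$. Classical results recover $\xS$ under structural
hypotheses on $\bA$ \cite{CT,FTD}. Halder et al.\ \cite{HRAT} removed all such
hypotheses. For an integer $k\ge0$, let
\begin{equation}\label{eq:Rk}
  \cR_k:=\bigcap_{S\subseteq[m],\ |S|\le k}\rowspan(\bA_{[m]\setminus S}),
\end{equation}
where $\bA_T$ consists of the rows indexed by $T$, and let $\bU_k$ be the
orthogonal projector onto $\cR_k$. Their main theorem says that a function of
$\xS$ can be recovered for every $Q$ exactly when it is a function of
$\bU_{2q}\xS$.

That theorem is tight for a decoder that must return one correct answer on
every support. However, the supports responsible for it may be very rare.

\begin{example}\label{ex:basic}
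Let $\bA$ measure each of $n=1000$ coordinates $21$ times. Then
$\cR_{2q}=\{0\}$ already for $q=11$. Now take $q=1050$, which is $5\%$ of the
rows. By the Chernoff bound \eqref{eq:chernoff} below, all but a fraction
$3\cdot10^{-5}$ of the supports leave a clean majority for every coordinate. On
those supports all of $\xS$ is recovered, whatever values the adversary writes.
\end{example}

The example is easy because its ambiguous directions can be listed. A general
matrix has exponentially many, and their supports overlap in an uncontrolled
way. We therefore ask:

\medskip
\textit{For an arbitrary matrix $\bA$, what can be recovered on all but a
fraction $\delta$ of the supports, and is it still governed by row deletions?}
\medskip

We show that it is governed by \emph{random} row deletions. Let $\mu_\eps$ be
the law of a subset of $[m]$ containing each index independently with
probability $\eps\in(0,1)$. Define the \emph{mean rank loss}
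\begin{equation}
  \nu(\eps):=\rank\bA-\E_{S\sim\mu_\eps}\rank\bA_{[m]\setminus S},
\end{equation}
and the constants
\begin{equation}\label{eq:constants}
  \beta(p):=2\sqrt{p(1-p)},\quad
  \lambda(\eps):=\frac1\eps\log\frac1{1-\eps},\quad
  \theta(\eps):=\eps\,\ee^{-(1-\eps)\lambda(\eps)} .
\end{equation}
Logarithms are natural. We have $\theta(\eps)\sim\eps/\ee$ as $\eps\to0$,
$\theta(1/2)=1/4$, and $\theta(\eps)\to1$ as $\eps\to1$. Suppose that
$p=q/m<1/2$ satisfies $\beta(p)<\theta(\eps)$. Theorem~\ref{thm:main} shows
that, on all but a fraction $\delta$ of the supports, $\ell_0$-decoding recovers
\begin{equation}\label{eq:k}
  \xS+\ker(\bU_k),\qquad
  k=\left\lfloor
  \frac{\lambda(\eps)\nu(\eps)+\log(1/\delta)}{\log(\theta(\eps)/\beta(p))}
  \right\rfloor .
\end{equation}
Here $2q$ is linear in $m$, while $k$ depends on the matrix only through
$\nu(\eps)$. If $\nu(\eps)\le\delta$, one may even take $k=0$, which is the
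solution set of the uncorrupted problem.

\subsection{Our Contributions}

\begin{enumerate}
\item Theorem~\ref{thm:char} characterizes the recoverable functions for any
law of $Q$ and any failure probability. The main theorem of \cite{HRAT} is the
case of uniform $q$-sets and $\delta=0$.

\item Theorem~\ref{thm:main}, our principal result, proves \eqref{eq:k} for
every matrix. Proposition~\ref{prop:tight} shows that both terms in the
numerator are needed.

\item Theorem~\ref{thm:list} treats worst-case supports. It recovers
$\bU_q\xS$, in place of $\bU_{2q}\xS$, up to a list of size
$\ee^{\lambda\nu}\theta^{-q}$. Both the subspace and the base $1/\theta$ are
best possible.

\item Algorithm~\ref{alg} computes the projector of \cite{HRAT} from
$O(\ee^{\lambda\nu}\theta^{-2q}\log 2n)$ random submatrices. The algorithm in
\cite{HRAT} examines $\binom m{2q}$.

\item Theorem~\ref{thm:threshold} bounds the largest corruption rate that
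follows from tolerance of $\eps$-deletions. The bounds match within a factor
of $3$ as $\eps\to0$ and as $\eps\to1$. We do not determine the exact rate.
\end{enumerate}

Comparisons between errors and erasures are known for codes over a fixed
finite alphabet, with random error values \cite{HSS,AH,Sharp}. In our setting
the alphabet is $\R$, and the values are chosen after $Q$ is seen.
Section~\ref{sec:related} discusses these works and the origins of our methods.

\section{Formalizing Robustness for Most Supports}

This section defines robustness with a failure probability, counts the possible
ambiguities, and relates them to $\ell_0$-decoding.

\subsection{Robust Functions}

\begin{definition}\label{def:robust}
Let $\mu$ be a probability law on subsets of $[m]$, and let $0\le\delta<1$. A
function $G$ on $\R^n$, with any codomain, is \emph{$(\bA,\mu,\delta)$-robust}
if there is a decoder $\Delta$ such that, with probability at least $1-\delta$
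over $Q\sim\mu$,
\begin{equation}\label{eq:correct}
  \Delta(\bA\bx+\be)=G(\bx)
  \quad\text{for all $\bx\in\R^n$ and all $\be$ with $\supp(\be)\subseteq Q$.}
\end{equation}
\end{definition}

The decoder does not see $Q$. The adversary sees it before choosing $\bx$ and
$\be$. We call $\mu$ \emph{$p$-spread} if $\Prb(J\subseteq Q)\le p^{|J|}$ for
every $J\subseteq[m]$. Both $\mu_p$ and the uniform law on $q$-sets with
$q\le pm$ are $p$-spread.

\subsection{Ambiguity Supports}

For $S\subseteq[m]$, put
\begin{gather*}
  K(S):=\{\bv:\supp(\bA\bv)\subseteq S\}=\ker(\bA_{[m]\setminus S}),\\
  d(S):=\dim K(S)-\dim\ker(\bA),\qquad
  \core(S):=\bigcup_{\bv\in K(S)}\supp(\bA\bv).
\end{gather*}
Thus $d(S)$ is the rank lost by deleting $S$, and
$\nu(\eps)=\E_{\mu_\eps}d(S)$. Passing from $K(S)$ to $K(S\setminus\{i\})$
imposes one linear equation, so
\begin{equation}\label{eq:increment}
  d(S)-d(S\setminus\{i\})=\mathbf 1\{i\in\core(S)\}.
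\end{equation}
In particular, for every fixed $D\subseteq[m]$,
\begin{equation}\label{eq:lipschitz}
  \E_{S\sim\mu_\eps}\,d(S\cup D)\le\nu(\eps)+(1-\eps)|D|.
\end{equation}

\begin{definition}
The \emph{ambiguity supports} of $\bA$ are the members of
$\cD:=\{\supp(\bA\bv):\bv\in\R^n\}$, including the empty set.
\end{definition}

If $D\in\cD$ and $D\subseteq S$, then $D\subseteq\core(S)$. In particular
$\core(D)=D$. Also $d(D)\ge1$ unless $D$ is empty. The next result says that
each ambiguity support is reasonably likely to be the core of a random set. As
a set has only one core, there cannot be many of them.

\begin{proposition}\label{prop:count}
Let $S\sim\mu_\eps$, and evaluate $\lambda,\theta,\nu$ at $\eps$. Every
$D\in\cD$ satisfies
\begin{equation}\label{eq:pointwise}
  \Prb(\core(S)=D)
  \ \ge\ \eps^{|D|}\,\ee^{\lambda(d(D)-\E d(S\cup D))}
  \ \ge\ \theta^{|D|}\,\ee^{\lambda(d(D)-\nu)} .
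\end{equation}
Consequently,
\begin{equation}\label{eq:count}
  \sum_{D\in\cD}\theta^{|D|}\,\ee^{\lambda d(D)}\le\ee^{\lambda\nu}.
\end{equation}
\end{proposition}

\begin{proof}
Put $R=S\setminus D$. If $D\subseteq S$ and $d(R\cup D)=d(D)$, then
$K(S)=K(D)$, and so $\core(S)=D$. These two events are independent. Hence
\begin{equation}\label{eq:split}
  \Prb(\core(S)=D)\ge\eps^{|D|}\,\Prb\bigl(d(R\cup D)=d(D)\bigr).
\end{equation}

Let $h_i$ be the image of the $i$th coordinate vector in $\R^m/\range(\bA)$.
For every $T\subseteq[m]$, rank--nullity gives
\[
  d(T)=\dim(\range(\bA)\cap\R^T)=|T|-\dim\Span\{h_i:i\in T\}.
\]
Call an index $i\notin D$ \emph{blocked} if $h_i$ lies in the span of the
vectors $h_j$ with $j\in D$, or with $j\in R$ and $j<i$. Let $N$ be the number
of blocked indices. Then $d(R\cup D)-d(D)$ is the number of blocked indices
that belong to $R$. Whether $i$ is blocked is independent of whether $i\in R$,
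so
\begin{equation}\label{eq:EN}
  \eps\,\E N=\E d(S\cup D)-d(D).
\end{equation}

Let $J$ be the set of unblocked members of $R$. It satisfies
$d(J\cup D)=d(D)$. Fix any $J_0\subseteq[m]\setminus D$ with
$d(J_0\cup D)=d(D)$, and let $B_0$ be the set of indices that are blocked when
$R=J_0$. Then $B_0\cap J_0=\emptyset$. Inserting or removing a blocked index
changes none of the successive spans. Therefore $J=J_0$ holds exactly when
$J_0\subseteq R\subseteq J_0\cup B_0$, and in that case $N=|B_0|$. This gives
\[
  \Prb(R=J_0)=(1-\eps)^{|B_0|}\,\Prb(J=J_0).
\]
Summing over $J_0$ and applying Jensen's inequality,
\[
  \Prb\bigl(d(R\cup D)=d(D)\bigr)=\E(1-\eps)^N
  \ge(1-\eps)^{\E N}=\ee^{-\lambda\eps\,\E N}.
\]
With \eqref{eq:split} and \eqref{eq:EN}, this is the first inequality in
\eqref{eq:pointwise}. The second follows from \eqref{eq:lipschitz}. Summing
over $D$ gives \eqref{eq:count}.
\end{proof}

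Since $1+\theta\ee^\lambda=\ee^{\lambda\eps}$, the identity matrix attains
equality in \eqref{eq:count} for every $\eps$.

\subsection{The Ambiguity Weight of a Support}

Call $D\in\cD$ \emph{$Q$-heavy} if $|D\cap Q|\ge|D|/2$, and define
\[
  w(Q):=\max\{|D|:D\in\cD\text{ is $Q$-heavy}\}.
\]

\begin{proposition}\label{prop:l0}
Let $\by=\bA\xS+\be$ with $\supp(\be)\subseteq Q$, and let $\hat\bx$ minimize
$\|\by-\bA\bx\|_0$. Then $\|\bA(\hat\bx-\xS)\|_0\le w(Q)$. Hence
$\bU_k\hat\bx=\bU_k\xS$ for every $k\ge w(Q)$.
\end{proposition}

\begin{proof}
Put $D=\supp(\bA(\hat\bx-\xS))$ and $\hat\be=\by-\bA\hat\bx$. The vectors
$\hat\be$ and $\be$ agree outside $D$, and $\hat\be$ is nonzero at every index
of $D\setminus Q$. By minimality,
\[
  |D\setminus Q|\le\|\hat\be_D\|_0\le\|\be_D\|_0\le|D\cap Q|,
\]
so $D$ is $Q$-heavy. Taking orthogonal complements in \eqref{eq:Rk} gives
\begin{equation}\label{eq:kernel}
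  \ker(\bU_k)=\sum_{|S|\le k}K(S)=\sum_{D'\in\cD,\ |D'|\le k}K(D'),
\end{equation}
and this space contains $\hat\bx-\xS$ when $k\ge|D|$.
\end{proof}

The trivial bound $w(Q)\le2|Q|$ yields the decoding result
\cite[Theorem~2]{HRAT}. We will show that $w(Q)$ is typically of order $\nu$.

\section{Main results}

We first describe all robust functions. For a nonempty family $\cF$ of subsets
of $[m]$, let $\bU_\cF$ be the orthogonal projector onto
\[
  \cR_\cF:=\bigcap_{Q,Q'\in\cF}\rowspan(\bA_{[m]\setminus(Q\cup Q')}).
\]
The proof of the characterization adapts the argument of \cite{HRAT}.

\begin{theorem}\label{thm:char}
A function $G$ is $(\bA,\mu,\delta)$-robust if and only if there is a family
$\cF$ with $\mu(\cF)\ge1-\delta$ such that $G$ is constant on
$\bx+\ker(\bU_\cF)$ for every $\bx\in\R^n$.
\end{theorem}

\begin{proof}
Note that $\ker(\bU_\cF)=\sum_{Q,Q'\in\cF}K(Q\cup Q')$.

($\Rightarrow$) Let $\cF$ consist of the sets $Q$ satisfying
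\eqref{eq:correct}. Take $Q,Q'\in\cF$ and $\bv\in K(Q\cup Q')$. Write
$\bA\bv=\be-\be'$ with $\supp(\be)\subseteq Q$ and $\supp(\be')\subseteq Q'$.
Then $\bA\bx+\be=\bA(\bx+\bv)+\be'$, so $G(\bx)=G(\bx+\bv)$ for every $\bx$.
The translations preserving $G$ form a group, which therefore contains
$\ker(\bU_\cF)$.

($\Leftarrow$) Let the decoder select $\bx'$ and $Q'\in\cF$ with
$\supp(\by-\bA\bx')\subseteq Q'$, whenever they exist, and return $G(\bx')$. If
the true set $Q$ is in $\cF$, they do exist, and $\bx'-\bx\in K(Q\cup Q')$.
Thus $G(\bx')=G(\bx)$.
\end{proof}

\begin{remark}
If $\mu$ is uniform on $q$-sets and $\delta=0$, the smallest admissible family
consists of all $q$-sets, and then $\cR_\cF=\cR_{2q}$. This is
\cite[Theorem~1]{HRAT}.
\end{remark}

For $\delta>0$, Theorem~\ref{thm:char} does not say how much is gained by
discarding a few supports. The next theorem gives a bound valid for all
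matrices.

\begin{theorem}\label{thm:main}
Let $\bA\in\R^{m\times n}$ be arbitrary. Let $0<p<1/2$ and $0<\eps<1$ satisfy
$\beta:=\beta(p)<\theta:=\theta(\eps)$, and put $\lambda=\lambda(\eps)$ and
$\nu=\nu(\eps)$. If $Q$ has a $p$-spread law $\mu$, then
\begin{equation}\label{eq:main}
  \E\,(\theta/\beta)^{w(Q)}\le\ee^{\lambda\nu}
  \qquad\text{and}\qquad
  \Prb(w(Q)>0)\le\nu .
\end{equation}
Let $0<\delta<1$ and let $k$ be as in \eqref{eq:k}. With probability at least
$1-\delta$, for all $\xS$ and all $\be$ supported in $Q$, every minimizer
$\hat\bx$ of $\|\by-\bA\bx\|_0$ satisfies
\[
  \|\bA(\hat\bx-\xS)\|_0\le k
  \qquad\text{and}\qquad
  \hat\bx+\ker(\bU_k)=\xS+\ker(\bU_k).
\]
In particular, $\bx\mapsto\bU_k\bx$ is $(\bA,\mu,\delta)$-robust. If
$\nu\le\delta$, the same conclusions hold with $k=0$.
\end{theorem}

\begin{proof}
Fix $D$ and put $a=(1-p)/p>1$. Since $\mu$ is $p$-spread,
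\[
  \E\,a^{|D\cap Q|}=\sum_{J\subseteq D}(a-1)^{|J|}\,\Prb(J\subseteq Q)
  \le(2-2p)^{|D|}.
\]
Markov's inequality now gives the Chernoff bound
\begin{equation}\label{eq:chernoff}
  \Prb(|D\cap Q|\ge|D|/2)\le a^{-|D|/2}(2-2p)^{|D|}=\beta^{|D|}.
\end{equation}
Bounding a maximum by a sum and using \eqref{eq:count},
\[
  \E\,(\theta/\beta)^{w(Q)}
  \le\sum_{D\in\cD}(\theta/\beta)^{|D|}\,\Prb(D\text{ is $Q$-heavy})
  \le\sum_{D\in\cD}\theta^{|D|}\le\ee^{\lambda\nu}.
\]
For the second inequality in \eqref{eq:main}, we may assume $\nu\le1$. Then
\eqref{eq:pointwise} gives $\beta^{|D|}\le\Prb(\core(S)=D)$ for every nonempty
$D\in\cD$, where $S\sim\mu_\eps$. Therefore
\[
  \Prb(w(Q)>0)\le\Prb(\core(S)\ne\emptyset)=\Prb(d(S)\ge1)\le\nu .
\]
Finally,
$\Prb(w(Q)\ge k+1)\le\ee^{\lambda\nu}(\beta/\theta)^{k+1}\le\delta$ by Markov's
inequality. Proposition~\ref{prop:l0} gives the remaining statements.
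\end{proof}

For fixed $p$ and $\eps$, no decoder can improve the order of $k$. The
following two families of matrices show this.

\begin{proposition}\label{prop:tight}
Let $0<p<1/2$ and $0<\eps<1$.
\begin{enumerate}[label=(\alph*)]
\item Fix $g\ge2$ with $(1-p)^g\le1/2$. For every $b\ge1$ there is a matrix
with $\eps^2b\le\nu(\eps)\le\eps gb$ for which $\bx\mapsto\bU_{b-1}\bx$ is not
$(\bA,\mu_p,\delta)$-robust for any $\delta<1/2$.
\item Let $\ell$ be even, and let $\bA$ repeat each vector of a basis of $\R^n$
exactly $\ell$ times. Then $\nu(\eps)=n\eps^\ell$ and $\cR_{\ell-1}=\R^n$. If
$\bx\mapsto\bx$ is $(\bA,\mu_p,\delta)$-robust, then
\[
  1-\delta\le\Bigl(1-\frac{\beta(p)^\ell}{2(\ell+1)}\Bigr)^n .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Split $m=bg$ indices into $b$ groups of size $g$. Choose $\bA$ whose range
consists of the vectors with $b$ equal group sums, and let $G(\bx)$ be the
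common group sum of $\bA\bx$. The loss $d(S)$ is at most $|S|$, and at least
the number of groups meeting $S$ in two or more indices. This gives the bounds
on $\nu$. Deleting $b-1$ rows leaves a whole group, so $G$ is a function of
$\bU_{b-1}\bx$.

A set with law $\mu_p$ misses a given group with probability at most $1/2$.
Working independently in each group, we can thus couple $Q,Q'\sim\mu_p$ so that
$Q\cup Q'$ always meets every group. Choose one index of $Q\cup Q'$ in each
group. The indicator vector of these indices is $\bA\bv$ for some $\bv$ with
$G(\bv)=1$. So a family $\cF$ as in Theorem~\ref{thm:char} never contains both
$Q$ and $Q'$, which forces $\mu_p(\cF)\le1/2$.

(b) The values of $\nu$ and $\cR_{\ell-1}$ are immediate. By
Theorem~\ref{thm:char}, there is a family $\cF$ of measure at least $1-\delta$
in which no two members cover a block of $\ell$ equal rows. Of two
complementary halves of a block, at most one can therefore be the trace of a
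member of $\cF$. In each block this excludes traces of total probability at
least
\[
  \frac12\binom{\ell}{\ell/2}(p(1-p))^{\ell/2}
  \ge\frac{\beta(p)^\ell}{2(\ell+1)}.
\]
The $n$ blocks are independent.
\end{proof}

Part (a) forces $k=\Omega(\nu)$, and part (b) with $n=1$ forces
$k=\Omega(\log(1/\delta))$.

The counting inequality also applies when no support may be discarded, provided
that the decoder may return a list. Write
$X_q(\by):=\{\bx:\|\by-\bA\bx\|_0\le q\}$.

\begin{theorem}\label{thm:list}
For all $\bA$, $\by$, $q$ and $\eps\in(0,1)$, the set $X_q(\by)$ is a union of
at most $\ee^{\lambda(\eps)\nu(\eps)}\theta(\eps)^{-q}$ affine subspaces, and
$\bx\mapsto\bU_q\bx$ is constant on each. Conversely, a continuous map into a
metric space that takes finitely many values on every $X_q(\by)$ is a function
of $\bU_q\bx$.
\end{theorem}

\begin{proof}
For each set $D=\supp(\by-\bA\bx)$ with $\bx\in X_q(\by)$, take the affine
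subspace $\{\bx':\supp(\by-\bA\bx')\subseteq D\}$. It is a translate of
$K(D)\subseteq\ker(\bU_q)$, and the union of these subspaces is $X_q(\by)$.

If $\by\in\range(\bA)$, the sets $D$ belong to $\cD$, and \eqref{eq:count}
bounds their number. Otherwise they are nonempty ambiguity supports of
$[\bA\ \by]$, whose mean rank loss is at most $\nu+1$. Applying
\eqref{eq:count} to that matrix gives
$\sum_D\theta^{q}\ee^{\lambda}\le\ee^{\lambda(\nu+1)}$, which is the same bound.

For the converse, $X_q(\bA\bx)$ contains the connected set $\bx+K(S)$ whenever
$|S|\le q$. The map is constant on all these sets, and we apply
\eqref{eq:kernel}.
\end{proof}

\begin{remark}
The base $1/\theta$ is optimal. Let $[\bA\ \by]$ have independent standard
Gaussian entries, and let $q=m-n=\eps m$. Almost surely, each set of $n$
equations has a different solution. The list thus has
$\binom mq\ge\theta^{-q}/(m+1)$ members, while
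$\nu=\E(|S|-q)_+\le\sqrt m$.
\end{remark}

\section{Computation}

Computing $\bU_{2q}$ is NP-hard in general \cite[Theorem~3]{HRAT}.
Proposition~\ref{prop:count} shows that the exponential cost can be confined to
the parameters $q$ and $\nu$. The sampling procedure below is in the spirit of
information-set decoding \cite{Prange}.

\begin{algorithm}[ht]
\caption{Computing $\bU_k$ by random deletions}\label{alg}
\begin{algorithmic}[1]
\Require $\bA$, integers $k$ and $N$, deletion rate $\eps$
\State $W\gets\ker(\bA)$
\For{$j=1,\dots,N$}
  \State draw $S\sim\mu_\eps$, and compute $K(S)$ and $\core(S)$
  \If{$|\core(S)|\le k$} $W\gets W+K(S)$ \EndIf
\EndFor
\State \Return the orthogonal projector onto $W^\perp$
\end{algorithmic}
\end{algorithm}

\begin{claim}
If $N\ge\ee^{\lambda\nu}\theta^{-k}\log(n/\gamma)$, then Algorithm~\ref{alg}
returns $\bU_k$ with probability at least $1-\gamma$.
\end{claim}

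\begin{proof}
Since $K(S)=K(\core(S))$, we always have $W\subseteq\ker(\bU_k)$. At most $n$
terms of the last sum in \eqref{eq:kernel} suffice to span $\ker(\bU_k)$. By
\eqref{eq:pointwise}, each of them is added in a given round with probability
at least $\theta^k\ee^{-\lambda\nu}$. Now take a union bound.
\end{proof}

\section{The Universal Corruption Threshold}

We now ask how large $p$ can be. Call $p\in(0,1/2)$ \emph{$\eps$-safe} if the
following holds for every sequence of real matrices, of any sizes: if
$\Prb_{\mu_\eps}(d(S)>0)\to0$, then $\bx\mapsto\bA\bx$ is
$(\bA,\mu_p,o(1))$-robust. Let $p^\star(\eps)$ be the supremum of the
$\eps$-safe rates.

\begin{theorem}\label{thm:threshold}
For every $\eps\in(0,1)$,
\[
  \theta(\eps)\le2\sqrt{p^\star(\eps)(1-p^\star(\eps))}\le\eps .
\]
Moreover,
\begin{align*}
  \ee^{-1}-o(1)&\le\frac{p^\star(\eps)}{\eps^2/4}\le1+o(1)
  &&(\eps\to0),\\
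  1-o(1)&\le\frac{(1-2p^\star(\eps))^2}{2(1-\eps)}\le2(1+\ee^{-1})+o(1)
  &&(\eps\to1).
\end{align*}
\end{theorem}

Theorem~\ref{thm:main} alone would lose a further factor $\ee$ in the first
limit, and a factor of order $\log\frac1{1-\eps}$ in the second. The next two
propositions remove these losses. Both bound $\E w(Q)$ for an arbitrary matrix,
so they also give partial recovery through Proposition~\ref{prop:l0}.

\begin{proposition}\label{prop:sparse}
Let $0<p<\min(\eps,1/2)$ and $Q\sim\mu_p$. Put $\eps_1=(\eps-p)/(1-p)$ and
$\theta_1=\sqrt{\eps_1\theta(\eps_1)}$. If $\beta(p)<\theta_1$, then
\[
  \log(\theta_1/\beta(p))\ \E w(Q)\le\lambda(\eps_1)\,\nu(\eps).
\]
\end{proposition}

\begin{proof}
Let $S\sim\mu_{\eps_1}$ be independent of $Q$, and put
$\phi(R)=\E_S\,d(R\cup S)$. Since $Q\cup S\sim\mu_\eps$, we have
$\E\phi(Q)=\nu(\eps)$. If $D$ is $Q$-heavy, then \eqref{eq:increment} gives
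\[
  \phi(D)\le\phi(Q\cup D)\le\phi(Q)+(1-\eps_1)|D|/2 .
\]
For such $D$, the first inequality in \eqref{eq:pointwise} therefore yields
$\Prb(\core(S)=D)\ge\theta_1^{|D|}\ee^{-\lambda(\eps_1)\phi(Q)}$. Thus
\[
  (\theta_1/\beta(p))^{w(Q)}\,\ee^{-\lambda(\eps_1)\phi(Q)}
  \le\sum_{D\text{ $Q$-heavy}}\beta(p)^{-|D|}\,\Prb(\core(S)=D).
\]
By \eqref{eq:chernoff}, the right side has mean at most $1$. Take logarithms
and apply Jensen's inequality.
\end{proof}

For $p$ near $1/2$ we replace the union bound by a chaining argument. It
reveals a largest heavy support gradually, and charges the information revealed
to the rank loss that is removed along the way.

\begin{proposition}\label{prop:dense}
Let $0<p<1/2$, $0<\eps<1$ and $Q\sim\mu_p$. Then
\begin{equation}\label{eq:dense}
  \left(\frac{(1-2p)^2}{2(1+\ee^{-1})}-\log\frac1\eps-(1-\eps)\right)\E w(Q)
  \le\nu(\eps).
\end{equation}
\end{proposition}

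\begin{proof}
Put $\eta=1-2p$, $\bar w=\E w(Q)$, $\sigma=\eta/(1+\ee^{-1})$ and
$t_0=\log(1/\eps)$. Choose a $Q$-heavy set $D$ of size $w(Q)$ by a fixed rule,
and let $V\in\{0,1\}^m$ be its indicator vector. With
$\xi_i=2(\mathbf 1\{i\in Q\}-p)$, heaviness gives
\begin{equation}\label{eq:bias}
  \E\langle\xi,V\rangle\ge\eta\bar w .
\end{equation}

\emph{Step 1: the observation process.}
Let $\tau_1,\dots,\tau_m$ be independent exponential variables of mean $1$,
independent of $Q$. Put $Y_t=D\cup\{i:\tau_i>t\}$. Let $0<s<t$. Given
$(Q,Y_t)$, the set $Y_s$ is obtained by adding each index outside $Y_t$
independently, with a probability depending only on $s$ and $t$. Hence
$Q\to Y_t\to Y_s$ is a Markov chain.

Define $\pi(t)=\E[V\mid Y_t]$ and $\zeta(t)=\E[\xi\mid Y_t]$. Let $I(t)$ be the
mutual information between $Q$ and $Y_t$, and put
\begin{gather*}
  B(t)=\E\|\zeta(t)\|_2^2,\qquad
  C(t)=\E\langle\zeta(t),\pi(t)\rangle,\qquad r(t)=\E d(Y_t),\\
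  M(t)=\E\|V-\pi(t)\|_2^2=\bar w-\E\|\pi(t)\|_2^2=\E\sum_i\pi_i(1-\pi_i).
\end{gather*}
These five functions are smooth for $t>0$, because the joint probabilities of
$(Q,Y_t)$ are polynomials in $\ee^{-t}$ with a fixed finite support. Since
$D\subseteq\core(Y_t)$, we have $\pi_i(t)=0$ for $i\notin\core(Y_t)$.

\emph{Step 2: estimates along the process.}
Hoeffding's lemma gives $\E\ee^{\langle z,\xi\rangle}\le\ee^{\|z\|_2^2/2}$ for
all $z\in\R^m$. We use the variational inequality
$\mathrm{KL}(P\,\|\,\mu_p)\ge\E_Pf-\log\E_{\mu_p}\ee^f$; see \cite{BLM} for
both facts. Take for $P$ the law of $Q$ given $Y_t$, take
$f=\langle\zeta(t),\xi\rangle$, and average over $Y_t$. The result is
\begin{equation}\label{eq:BI}
  B(t)\le2I(t).
\end{equation}

By the Markov property, $\E[\zeta(t)\mid Y_s]=\zeta(s)$ and
$\E[\pi(t)\mid Y_s]=\pi(s)$. Writing $\Delta$ for the increment from $s$ to
$t$, we get $\Delta C=\E\langle\Delta\zeta,\Delta\pi\rangle$,
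$\Delta B=\E\|\Delta\zeta\|_2^2$ and $-\Delta M=\E\|\Delta\pi\|_2^2$. Young's
inequality then shows that, for every $L>0$,
\begin{equation}\label{eq:young}
  \sigma C'\le\frac{B'}{2L}-\frac{\sigma^2L}{2}M' .
\end{equation}

Next, with $u_i=1-\pi_i(t)$ and $0\log(1/0)=0$, we claim that
\begin{equation}\label{eq:derivatives}
  r'=-\E\sum_{i\in\core(Y_t)}u_i,\qquad
  I'=\E\sum_{i\in\core(Y_t)}u_i\log\frac1{u_i}.
\end{equation}
Given $(Q,Y_t)$, an index $i\in Y_t$ is removed at rate $1-V_i$. With
\eqref{eq:increment}, this gives the first formula. For the second,
$I(t+h)-I(t)$ is the conditional mutual information of $Q$ and $Y_{t+h}$ given
$Y_t$. The transition to $Y_t\setminus\{i\}$ has probability
$(1-V_i)(h+O(h^2))$ given $(Q,Y_t)$, and $u_i(h+O(h^2))$ given $Y_t$ alone.
These transitions contribute $h\,\E\sum_iu_i\log(1/u_i)+O(h^2)$. Making no
transition contributes $h\,\E\sum_i(V_i-\pi_i)+O(h^2)=O(h^2)$. Multiple
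removals have probability $O(h^2)$, and their log-likelihood ratios stay
bounded as $h\to0$. This proves \eqref{eq:derivatives}.

\emph{Step 3: a monotone quantity.}
Let $L(t)$ solve
\[
  L(t_0)=1,\qquad L'=\frac{2}{\sigma^2L(1-\ee^{-L})}.
\]
The right side is positive and bounded for $L\ge1$, so $L$ is defined and
increasing on $[t_0,\infty)$. Put
\[
  \Phi=\sigma C+\frac{I-B/2}{L}
       +\frac{\sigma^2}{2}\bigl(LM+\bar w\,\ee^{-L}\bigr)+r ,
\]
and write $a=\ee^{-L}$. By \eqref{eq:BI} and \eqref{eq:young}, followed by
\eqref{eq:derivatives} and $\bar w=\E\sum_i\pi_i$,
\begin{align*}
  \Phi'&\le\frac{I'}{L}+\frac{\sigma^2L'}{2}(M-a\bar w)+r'\\
  &=\frac1L\,\E\sum_{i\in\core(Y_t)}
    \left(u_i\log\frac{a}{u_i}+\frac{(1-u_i)(u_i-a)}{1-a}\right).
\end{align*}
Since $u\log(a/u)\le a-u$, each summand is at most $-(u_i-a)^2/(1-a)$. Hence
$\Phi$ is nonincreasing.

\emph{Step 4: the endpoints.}
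Given $Q$, the law of $Y_{t_0}$ is $\mu_\eps$ conditioned on containing $D$.
Its divergence from $\mu_\eps$ is $t_0|D|$, so $I(t_0)\le t_0\bar w$. By
\eqref{eq:lipschitz}, $r(t_0)\le\nu(\eps)+(1-\eps)\bar w$. Young's inequality
gives $\sigma C\le B/2+\sigma^2(\bar w-M)/2$. Altogether,
\[
  \Phi(t_0)\le\nu(\eps)
  +\Bigl(t_0+1-\eps+\frac{\sigma^2}{2}(1+\ee^{-1})\Bigr)\bar w .
\]
On the other hand, $\Phi\ge\sigma C$ by \eqref{eq:BI}. Estimating $V$ by the
indicator of $Y_t$ shows that $M(t)\le m\ee^{-t}$. Therefore
$C(t)=\E\langle\xi,\pi(t)\rangle\to\E\langle\xi,V\rangle$, and \eqref{eq:bias}
gives $\Phi(t_0)\ge\sigma\eta\bar w$. Substituting the value of $\sigma$ proves
\eqref{eq:dense}.
\end{proof}

It remains to pass from the probability of losing rank to the mean rank loss.

\begin{proposition}\label{prop:slack}
If $0<\eps'<\eps<1$ and $f:=\Prb_{\mu_\eps}(d(S)>0)$, then
\[
  \nu(\eps')\le\frac{f}{4(1-f)(\eps-\eps')}.
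\]
\end{proposition}

\begin{proof}
Assume $\bA\ne0$, so that $0<f<1$ and $\nu>0$ on $(0,1)$. Let $S\sim\mu_t$ with
$t\le\eps$, and put
$\partial_id=d(S\cup\{i\})-d(S\setminus\{i\})\in\{0,1\}$. The Efron--Stein
inequality \cite{BLM} gives
\[
  \Var d(S)\le t(1-t)\sum_i\E(\partial_id)^2=t(1-t)\nu'(t)\le\nu'(t)/4 .
\]
By monotonicity, $\Prb(d(S)>0)\le f$. Cauchy--Schwarz then gives
$\nu(t)^2\le f\,(\Var d(S)+\nu(t)^2)$. Hence $-(1/\nu)'\ge4(1-f)/f$, and we
integrate over $[\eps',\eps]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $\beta(p)<\theta(\eps)$, or that the hypotheses of
Proposition~\ref{prop:sparse} hold, or that the bracket in \eqref{eq:dense} is
positive. By continuity, the same is true at some $\eps'<\eps$. Along a
sequence with $\Prb_{\mu_\eps}(d(S)>0)\to0$, Proposition~\ref{prop:slack} gives
$\nu(\eps')\to0$. In the three cases respectively, Theorem~\ref{thm:main},
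Proposition~\ref{prop:sparse} and Proposition~\ref{prop:dense} give
$\Prb(w(Q)>0)\to0$. By Proposition~\ref{prop:l0}, the rate $p$ is $\eps$-safe.
The lower bounds on $p^\star$ follow, because $\theta_1\sim\eps/\sqrt\ee$ when
$\eps\to0$ and $p=O(\eps^2)$, and $\log(1/\eps)\sim1-\eps$ when $\eps\to1$.

Now suppose that $\beta(p)>\eps$, and choose $\rho\in(\eps,\beta(p))$. In
Proposition~\ref{prop:tight}(b), take $n=\lceil\rho^{-\ell}\rceil$ and let
$\ell\to\infty$. Then $\nu(\eps)\to0$, while the success probability of every
decoder tends to $0$. So $p$ is not $\eps$-safe. Thus
$\beta(p^\star)\le\eps$, that is, $(1-2p^\star)^2\ge1-\eps^2$. This gives the
remaining bounds.
\end{proof}

\section{Stylized Applications}

Both applications concern rows sampled from an arbitrary distribution.

\begin{corollary}\label{cor:iid}
Consider a sequence of distributions on $\R^n$ for which $N\to\infty$
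independent samples span $\R^n$ with probability tending to $1$. Fix
$p\in(0,1/2)$ and $c>1$ such that
\[
  c>\frac{6}{(1-2p)^2}\qquad\text{or}\qquad\beta(p)<\theta(1-1/c).
\]
Let $\bA$ have $m\ge cN$ independent sampled rows, and let $Q\sim\mu_p$ be
independent of $\bA$. With probability tending to $1$, $\ell_0$-decoding
returns $\xS$ for every $\xS$ and every $\be$ supported in $Q$.
\end{corollary}

\begin{proof}
In the first case put $\eps'=1-(1-2p)^2/6$. Then
$\log(1/\eps')\le1.1(1-\eps')$, so the bracket in \eqref{eq:dense} is positive
at $\eps'$. In the second case choose $\eps'<1-1/c$ with
$\beta(p)<\theta(\eps')$. In both cases fix $\eps\in(\eps',1-1/c)$. With
probability tending to $1$, deletion at rate $\eps$ leaves at least $N$ rows,
and they span $\R^n$. By Proposition~\ref{prop:slack}, $\nu(\eps')\to0$ in
probability over $\bA$. Apply Proposition~\ref{prop:dense} or
Theorem~\ref{thm:main}, and then Proposition~\ref{prop:l0}.
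\end{proof}

\subsection{Network Tomography with Random Probes}

Let the rows be incidence vectors of probing paths drawn from any routing
distribution. Their entries may be strongly dependent, and some links may be
probed rarely. Suppose that $N$ clean probes identify all link delays with high
probability. By Corollary~\ref{cor:iid}, $2N$ probes suffice when each is
falsified with probability $1.5\%$. For any fixed $p<1/2$, it suffices to send
$7N/(1-2p)^2$ probes.

\subsection{Oversampled DCT Measurements}

Sample rows uniformly from an $n\times n$ DCT matrix, as in \cite{HRAT}. By the
coupon collector's theorem we may take $N=(1+o(1))n\log n$. With $m=O(N)$ rows,
all multiplicities are $O(\log n)$ with high probability. Thus $\cR_{2q}$
vanishes for some $q=O(\log n)$. With $m=\lceil cN\rceil$, $c>1$,
Corollary~\ref{cor:iid} recovers the whole signal from $\Theta(n\log n)$
randomly located errors.

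\section{Relation to other recovery problems}\label{sec:related}

\subsection{Recovery over the reals}

Roy et al.\ \cite{Roy} give a sufficient condition of nullspace type for
partial recovery with worst-case supports. Any guarantee in that model is
limited by $\cR_{2q}$. Random locations with adversarial values form the
regression analogue of Massart noise \cite{MN}, studied in \cite{DPT} under an
anti-concentration assumption on the rows. Large fractions of randomly located
errors are corrected in \cite{WM,Li} for particular random matrices. Those
works provide efficient algorithms. Our results cover all matrices, but
$\ell_0$-decoding is not efficient in general.

\subsection{Errors and erasures in coding theory}

H\k{a}z\l{}a, Samorodnitsky and Sberlo \cite{HSS} showed that binary linear
codes which perform well on the erasure channel also correct a constant
fraction of random bit flips. Abawonse and H\k{a}z\l{}a \cite{AH} extended the
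method to other finite alphabets, with constants depending on the alphabet.
The recent preprint \cite{Sharp} obtains the sharp binary comparison: among
symmetric channels with a given Bhattacharyya parameter, the erasure channel
leaves the largest conditional entropy. The parameter of the binary symmetric
channel is our $\beta(p)$.

We do not improve these binary constants. Over $\mathbb F_2$, however, a
support determines the codeword. Over $\R$ it carries a continuum of codewords,
and the adversary selects one after seeing $Q$. Inequality \eqref{eq:count}
counts supports directly. Its proof, and all our bounds on $w(Q)$, hold over
every field with the same constants.

\subsection{Percolation and thresholds}

The idea behind Proposition~\ref{prop:count}, bounding the number of shapes by
showing that each is a likely random cluster, is Kesten's method for counting
lattice animals \cite{Kesten}. The blocked indices play the role of the cluster
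boundary. They correspond to Tutte's externally active elements \cite{Tutte},
and \eqref{eq:EN} controls their mean number by the rank loss. The related
probability that a circuit is the first to appear in a random ordering is
studied in \cite{Bingo}. Chaining with mutual information, as in
Proposition~\ref{prop:dense}, goes back to Asadi, Abbe and Verd\'u \cite{AAV}.

One could instead apply the Park--Pham theorem \cite{PP} to the increasing event
$\{d(S)>0\}$ and take a union bound over the resulting cover. That route gives
a corruption rate of order $(\eps/\log m)^2$. The structure of the rank
function removes the dependence on $m$.

\section{Conclusion}

Recovery on every support is governed by the worst $2q$ row deletions. Recovery
on most supports is governed by the mean rank lost under random deletions. We
proved this for arbitrary matrices, with the optimal order of dependence on the
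rank loss and the failure probability, and with a corruption rate of optimal
order as $\eps\to0$ and as $\eps\to1$. The exact threshold remains open. The
binary result \cite{Sharp} suggests that the upper bound
$\beta(p^\star(\eps))\le\eps$ may be an equality.

\end{document}
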